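\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{mathtools}
\usepackage{amssymb, amsmath}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{scenario}{Scenario}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\ind}{\mathbb{I}}

\title{\LARGE\bf A Short Unified Proof of the Guarantees for Huber-based
System Identification under Noise and Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Huber estimator can identify a linearly parameterized nonlinear system
from one trajectory of length $T$ under two very different kinds of
disturbance. Kim and Lavaei showed that its error is
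$\mathcal{O}(1/\sqrt{T})$ under independent noise, and of the order of the
Huber threshold under attacks that occur with probability $p<1/2$. In this
paper, we derive both guarantees by one short, self-contained argument. A
Gaussian change of variables controls both a vector martingale and a
truncated second moment of the features. Each guarantee then follows by
summing a scalar inequality for the Huber loss. The argument also lowers the
required trajectory lengths and removes a factor $1/p$ from the error under
attacks. In the attack regime, the sub-Gaussian constant is measured
conditionally on an attack. We show that the original statement fails for
small $p$ otherwise, and give its correction.
\end{abstract}

\section{Introduction}\label{sec:intro}

A system that cannot be restarted has to be identified from a single run, in
which each disturbance affects all later samples. We study this problem for
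the model
\begin{equation}\label{model}
x_{t+1}=\bar A\phi(x_t)+w_t,\quad t=0,\dots,T-1,
\end{equation}
with states $x_t\in\R^n$, disturbances $w_t\in\R^n$ and a known feature map
$\phi:\R^n\to\R^m$. The task is to estimate the rows
$\bar a_1^\top,\dots,\bar a_n^\top$ of $\bar A$ from $x_0,\dots,x_T$.

The appropriate estimator depends on the disturbance. Least-squares has error
$\mathcal{O}(1/\sqrt T)$ under \textbf{\textit{independent zero-mean noise}}
\cite{simchowitz}, whereas the $\ell_1$-norm estimator is exact under
\textbf{\textit{sparse adversarial attacks}} \cite{prevailing}. Kim and
Lavaei \cite{KL} showed that the Huber loss \cite{huber} with threshold $\mu$
serves both purposes. Their two main theorems bound its error by
$\mathcal{O}(1/\sqrt T)$ under noise and by $\mathcal{O}(\mu)$ under attacks.

Their proofs follow two separate routes. The noise theorem uses the vector
and matrix martingale inequalities of \cite{JN}, two stopping-time arguments,
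a maximal inequality over the trajectory, and an existence theorem for zeros
of continuous maps. The attack theorem goes through exact recovery by the
$\ell_1$-norm estimator, which needs a sign-symmetrization theorem from
\cite{prevailing}, a small-ball lemma from \cite{zhang}, and a covering net.
The extended version \cite{KLjournal} relies on the same lemmas, and we know
of no other proof.

\textbf{Contribution.} We prove both theorems without any of these tools. The
only outside facts we need are textbook ones, such as the inequalities of
Markov, Jensen and Minkowski. Three changes make this possible.
\begin{enumerate}
\item One lower bound on a \emph{truncated} second moment replaces the matrix
concentration, the maximal inequality, the small-ball lemma and the net.
\item One bound on the \emph{total energy} of the trajectory is all that we
use from stability in the concentration arguments. They need no stopping
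times.
\item The bias of an attack is \emph{cancelled on the clean samples} by an
explicit formula. This replaces symmetrization and the detour through the
$\ell_1$-norm estimator.
\end{enumerate}

The underlying techniques are known, and our contribution is their
combination for \eqref{model}. Lemma~\ref{lem:shift} is the Gaussian case of
the PAC-Bayesian inequality, used by Audibert and Catoni \cite{AC} and by
Oliveira \cite[Proposition 3.1]{oliveira}. Oliveira's lower bound on sample
covariances is the model for Lemma~\ref{lem:excite}. The method has also been
applied to robust Gram estimates \cite{giulini}, vector means \cite{CG} and
self-normalized martingales \cite{ziemann}. The supermartingale in
Lemma~\ref{lem:mart} goes back to \cite{BT,delyon}, and conditional Chernoff
bounds over blocks of time appear in \cite{simchowitz}. Comparing the
gradient of the Huber loss with its local curvature is standard in regression
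\cite{dorsi,pensia}. Our cancellation is a dual certificate in the spirit of
\cite{CT}, and takes over the role of the symmetrization in
\cite{prevailing}.

\textbf{Outline.} Section~\ref{sec:form} lists the assumptions, and
Section~\ref{sec:huber} reduces the estimation problem to a sphere.
Section~\ref{sec:main} states the theorems and compares them with those of
\cite{KL}. Sections~\ref{sec:proof1} and~\ref{sec:proof2} contain the proofs,
and Section~\ref{sec:conc} concludes.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms,
$x^{(i)}$ for a coordinate of $x$, $\ind\{\cdot\}$ for an indicator, and
$s_+=\max\{s,0\}$. The symbol $\E_g$ is integration over
$g\sim\mathcal N(0,I_m)$ with the trajectory held fixed. A sum $\sum_t$ runs
over $0,\dots,T-1$. Constants in $\mathcal{O}(\cdot)$ and $\Omega(\cdot)$ are
absolute, and logarithms inside these symbols are taken to be at least $1$.

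\section{Problem Formulation and Assumptions}\label{sec:form}

This section recalls the setting of \cite{KL}. Let $z_t=\phi(x_t)$, and let
$\F_t$ be the sigma-algebra generated by $x_0,\dots,x_t$. By \eqref{model},
$w_t$ is $\F_{t+1}$-measurable.

\begin{assumption}[Stability]\label{as:stab}
The map $\phi$ is $L$-Lipschitz, $\phi(0)=0$, and $\rho L<1$, where
$\rho=\|\bar A\|$.
\end{assumption}

\begin{scenario}[Independent Noise]\label{sc:noise}
Each $w_t$ has mean zero and is independent of $\F_t$, and $\E x_0=0$.
\end{scenario}

\begin{scenario}[Sparse Attacks]\label{sc:attack}
There are indicators $\xi_t$ with $\Prob(\xi_t=1\mid\F_t)=p\in(0,\frac12)$
such that $w_t=0$ when $\xi_t=0$. When $\xi_t=1$, an adversary who knows
$\F_t$ selects $w_t$.
\end{scenario}

In Scenario~\ref{sc:noise} we set $\xi_t\equiv1$ and $p=1$, so that the next
two assumptions cover both scenarios.

\begin{assumption}[Sub-Gaussian Tails]\label{as:subg}
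For some $\sigma>0$ and all $t$ and $i$, we have
$\E\exp((x_0^{(i)}/\sigma)^2)\le e$ and
$\E[\exp((w_t^{(i)}/\sigma)^2)\mid\F_t,\xi_t=1]\le e$.
\end{assumption}

\begin{assumption}[Excitation]\label{as:exc}
For some $\lambda>0$ and all $1\le t\le T$, we have
$\E[z_tz_t^\top\mid\F_{t-1},\xi_{t-1}=1]\succeq\lambda^2I_m$.
\end{assumption}

Assumption~\ref{as:exc} combines Assumptions 3a and 3b of \cite{KL}. The
conditioning on $\xi_t=1$ in Assumption~\ref{as:subg} is vacuous in
Scenario~\ref{sc:noise}; Remark~\ref{rem:sigma} discusses it for
Scenario~\ref{sc:attack}. Our bounds involve the three scales
\[
K=\sqrt nL\sigma,\quad S=\frac{K}{1-\rho L},\quad
M=6K\sqrt{\log\frac{6K}{\lambda}}.
\]

\begin{remark}\label{rem:basic}
Averaging over coordinates and using the convexity of the exponential gives
\begin{equation}\label{subg}
\E\bigl[e^{\|w_t\|^2/(n\sigma^2)}\mid\F_t,\xi_t=1\bigr]\le e.
\end{equation}
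By Jensen's inequality, the corresponding mean of $\|w_t\|^2$ is at most
$n\sigma^2$. Both bounds hold for $x_0$ without conditioning. Since
$\|z_1\|\le L\|x_0\|+L\|w_0\|$, Assumption~\ref{as:exc} at $t=1$ yields
$\lambda\le L\|x_0\|+K$. Taking expectations, we obtain
\begin{equation}\label{scales}
\lambda\le 2K\le M/3.
\end{equation}
\end{remark}

\section{The Huber Estimator}\label{sec:huber}

For $\mu>0$, let $H(s)=s^2/2$ if $|s|\le\mu$ and $H(s)=\mu|s|-\mu^2/2$
otherwise. This function is convex, and $H'$ is odd with $|H'|\le\mu$. A
Huber estimate $(\hat a_1,\dots,\hat a_n)$ is any solution of
\[
\min_{a_1,\dots,a_n}\ \sum_{i=1}^n\sum_t
H\bigl(x_{t+1}^{(i)}-a_i^\top z_t\bigr).
\]
The problem separates over rows. For a fixed row $i$, write
$\omega_t=w_t^{(i)}$. The error $\bar a_i-\hat a_i$ then minimizes the convex
function
\[
\Delta(v)=\sum_t\bigl[H(\omega_t+v^\top z_t)-H(\omega_t)\bigr].
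\]

\begin{proposition}\label{prop:sphere}
Let $r>0$. If $\Delta(ru)>0$ for every unit vector $u$, then
$\|\bar a_i-\hat a_i\|<r$.
\end{proposition}

\begin{proof}
The convex set $\{\Delta\le0\}$ contains $0$ and $\bar a_i-\hat a_i$, and it
does not meet the sphere of radius $r$.
\end{proof}

\section{Main Results: One Argument for Both Regimes}\label{sec:main}

Fix $\delta\in(0,1)$, and let $\ell=\log(4n/\delta)>1$ and $C=10^9$. We have
not tried to optimize numerical constants. As in \cite{KL}, the noise regime
needs one further assumption.

\begin{assumption}\label{as:mass}
For some $q>0$ and all $t$ and $i$, we have
$\Prob(|w_t^{(i)}|\le\mu/2)\ge q$.
\end{assumption}

\begin{theorem}\label{thm:noise}
In Scenario~\ref{sc:noise}, let Assumptions~\ref{as:stab}--\ref{as:mass}
hold. Suppose that either
\begin{itemize}
\item every $w_t$ has the same law as $-w_t$, or
\item $\phi(x)=\bar Bx$ for a matrix $\bar B$ with $\|\bar B\|\le L$.
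\end{itemize}
If
\begin{equation}\label{T1}
T\ge\frac{CS^2M^2\ell}{q^2\lambda^4},
\end{equation}
then, with probability at least $1-\delta$, every Huber estimate satisfies
\begin{equation}\label{err1}
\max_i\|\bar a_i-\hat a_i\|\le
\frac{8000\,\mu S}{q\lambda^2}\sqrt{\frac{\ell}{T}}.
\end{equation}
\end{theorem}

\begin{remark}
Under the same hypotheses, \cite[Theorem 1]{KL} gives the error
$\mathcal{O}(\mu S\log(n/\delta)/(q\lambda^2\sqrt T))$ for
\[
T=\Omega\Bigl(\frac{S^4}{q^2\lambda^4}\log^2\frac{mn}{\delta}\,
\log\frac{\sqrt nS}{q\lambda\delta}\Bigr).
\]
Since $K\le S$, this condition implies \eqref{T1}. Thus
Theorem~\ref{thm:noise} contains that result, with $\log(n/\delta)$ in the
error improved to its square root.
\end{remark}

The second theorem treats attacks.

\begin{theorem}\label{thm:attack}
In Scenario~\ref{sc:attack}, let Assumptions~\ref{as:stab}--\ref{as:exc}
hold. If
\begin{equation}\label{T2}
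T\ge\frac{CS^2M^2\ell}{p(1-2p)^2\lambda^4},
\end{equation}
then, with probability at least $1-\delta$, every Huber estimate satisfies
\begin{equation}\label{err2}
\max_i\|\bar a_i-\hat a_i\|\le\frac{1000\,\mu M}{(1-2p)\lambda^2}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:compare}
The error in \cite[Theorem 2]{KL} is
$\mathcal{O}(\mu K^4/(p(1-2p)\lambda^5))$. That theorem imposes two lower
bounds on $T$, the first of which is
\begin{equation}\label{oldT2}
T=\Omega\Bigl(\frac{S^2K^8\log^2(n/\delta)}{p(1-2p)^2\lambda^{10}}\Bigr).
\end{equation}
Since $K/\lambda\ge1/2$, we have $M=\mathcal{O}(K^4/\lambda^3)$. Hence
\eqref{oldT2} implies \eqref{T2}, and \eqref{err2} gives the error of
\cite{KL} without the factor $1/p$.
\end{remark}

\begin{remark}[The constant $\sigma$ under attacks]\label{rem:sigma}
As printed, the tail assumption of \cite{KL} conditions only on $\F_t$,
although the small-ball step in the proof of its Lemma 5 uses it given an
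attack. The two versions admit the same systems and differ only in the value
of $\sigma$. Indeed, the printed version bounds the conditional expectation
in Assumption~\ref{as:subg} by $e/p$. By Jensen's inequality, our version
then holds with $\sigma\sqrt{\log(e/p)}$. Substitute this value in
Remark~\ref{rem:compare} and use $\log^2(e/p)=\mathcal{O}(1/p)$. It follows
that the error bound of \cite{KL} also holds under the printed version, once
\eqref{oldT2} is multiplied by $\log^5(e/p)$.

Some factor that grows as $p\to0$ is necessary under the printed version.
Take $n=m=1$, $\phi(x)=x$, $\bar A=0$, $x_0=0$ and $k=\log(1/p)\ge1$. Let
each attack equal $\sqrt k$ with probability $1/k$, and $0$ otherwise. The
printed assumptions hold with $\sigma=\lambda=L=1$, so for $\delta=1/2$ the
length required in \cite{KL} is $\mathcal{O}(1/p)$. At that length, the
trajectory is identically zero with probability at least $1-pT/k\to1$, and
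then every real number is a Huber estimate.
\end{remark}

\section{Proof of Theorem \ref{thm:noise}}\label{sec:proof1}

The four lemmas of this section hold in both scenarios. Let $N=pT$, and in
Scenario~\ref{sc:attack} set $q=1-p$. With $\varepsilon=1/30000$, each of
\eqref{T1} and \eqref{T2} implies
\begin{equation}\label{burn}
MS\sqrt{N\ell}\le\varepsilon qN\lambda^2.
\end{equation}
By \eqref{scales}, $\lambda^2\le MS$ and $\lambda\le2S$. Squaring
\eqref{burn} therefore gives
\begin{equation}\label{burn2}
N\ge2\ell,\qquad M^2\ell\le\varepsilon qN\lambda^2.
\end{equation}

We start with the classical small-gain estimate. Put $w_{-1}=x_0$ and define
\[
W=\sum_{j=-1}^{T-1}\|w_j\|^2,\qquad \Ev=\{W\le4n\sigma^2N\}.
\]

\begin{lemma}\label{lem:energy}
We have $\Prob(\Ev)\ge1-e^{-\ell}$, and $\sum_t\|z_t\|^2\le4S^2N$ on $\Ev$.
\end{lemma}

\begin{proof}
By \eqref{subg}, the mean of $e^{\|w_t\|^2/(n\sigma^2)}$ given $\F_t$ is at
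most $1-p+pe\le e^{2p}$. Hence $\E e^{W/(n\sigma^2)}\le e^{1+2N}$, and
Markov's inequality gives $\Prob(\Ev^c)\le e^{1-2N}\le e^{-\ell}$. Next,
$\|z_t\|\le\rho L\|z_{t-1}\|+L\|w_{t-1}\|$, with $z_{-1}=0$. By Minkowski's
inequality, $(1-\rho L)(\sum_t\|z_t\|^2)^{1/2}\le L\sqrt W$.
\end{proof}

The next lemma turns a bound for each fixed direction into a bound for all
directions at once.

\begin{lemma}\label{lem:shift}
Let $X$ be a jointly measurable random function on $\R^m$ of at most
quadratic growth, with $\E e^{X(\theta)}\le1$ for each $\theta$. Fix
$\tau>0$. With probability at least $1-e^{-\ell}$,
\[
\E_gX(v+\tau g)\le\frac{\|v\|^2}{2\tau^2}+\ell
\quad\text{for all }v\in\R^m.
\]
\end{lemma}

\begin{proof}
By Fubini's theorem and Markov's inequality, $\E_ge^{X(\tau g)}\le e^\ell$
with probability at least $1-e^{-\ell}$. The change of variables
$g\mapsto g+v/\tau$ gives
\[
\E_ge^{X(\tau g)}=\E_g\exp\Bigl(X(v+\tau g)-\frac{g^\top v}{\tau}
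-\frac{\|v\|^2}{2\tau^2}\Bigr).
\]
Apply Jensen's inequality to the right-hand side.
\end{proof}

Its first application is to vector martingales.

\begin{lemma}\label{lem:mart}
Let $(d_t)$ be a finite sequence of square-integrable vectors in $\R^m$, with
$d_t$ being $\F_{t+1}$-measurable and $\E[d_t\mid\F_t]=0$. Let
$Q=\sum(\|d_t\|^2+\E[\|d_t\|^2\mid\F_t])$. With probability at least
$1-e^{-\ell}$,
\[
Q\le36\mu^2S^2N\ \Longrightarrow\
\Bigl\|\sum d_t\Bigr\|\le18\mu S\sqrt{N\ell}.
\]
The premise holds on $\Ev$ if $d_t=y_tz_t$, $0\le t<T$, with scalars
$|y_t|\le2\mu$.
\end{lemma}

\begin{proof}
For real $s$ we have $e^{s-s^2/2}\le1+s+s^2/2$. Indeed, the logarithm of the
right side divided by the left vanishes at $0$, and its derivative
$s(2+s+s^2)/(2+2s+s^2)$ has the sign of $s$. Thus $s_t=\theta^\top d_t$
satisfies $\E[e^{s_t-s_t^2/2}\mid\F_t]\le e^{\E[s_t^2\mid\F_t]/2}$. By
successive conditioning, Lemma~\ref{lem:shift} applies to
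\[
X(\theta)=\sum\bigl(s_t-\tfrac12s_t^2-\tfrac12\E[s_t^2\mid\F_t]\bigr).
\]
Take $v=\tau u$ with $\|u\|=1$. Since
$\E_g((u+g)^\top d)^2\le2\|d\|^2$ for every vector $d$, we obtain
\[
\tau u^\top\sum d_t-\tau^2Q\le\tfrac12+\ell\le2\ell
\]
for all such $u$. Hence $\|\sum d_t\|\le\tau Q+2\ell/\tau$. The choice
$\tau=\sqrt{\ell/N}/(6\mu S)$ proves the implication. In the last statement,
$Q\le8\mu^2\sum_t\|z_t\|^2\le32\mu^2S^2N$ by Lemma~\ref{lem:energy}.
\end{proof}

The second application shows that excitation survives truncation. Define
$f(s)=\min\{s^2,M^2\}$.

\begin{lemma}\label{lem:excite}
Let $J_t\in\{0,1\}$ be $\F_{t+1}$-measurable with $\E[J_t\mid\F_t]\ge q$.
With probability at least $1-e^{-\ell}$, the event $\Ev$ implies that every
unit vector $u$ satisfies
\[
F(u):=\sum_tJ_tf(u^\top z_t)\ge\frac{qN\lambda^2}{100}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1 (one time step):} Fix a unit vector $u$ and $t\ge1$, and
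condition on $\F_{t-1}$ and $\xi_{t-1}=1$. The variable $Y=u^\top z_t$ lies
within $D=L\|w_{t-1}\|$ of the constant $b=u^\top\phi(\bar Az_{t-1})$. Let
$h=M/3\ge\lambda$ and $R=(D-h)_+$. We have $R^2\le(D^2-h^2)_+$ and
$s_+\le e^{s-1}$, so \eqref{subg} gives
\[
\E R^2\le K^2\,\E e^{(D^2-h^2)/K^2-1}\le K^2e^{-h^2/K^2}\le\lambda^2/4.
\]
Since $|Y-b|\le h+R$,
\[
\min\{|Y|,M\}+R\ge
\begin{cases}
|Y| & \text{if }|b|\le2h,\\
h & \text{if }|b|>2h.
\end{cases}
\]
In either case the right side has $L^2$-norm at least $\lambda$, so
Minkowski's inequality yields $\E f(Y)\ge\lambda^2/4$. Now remove the
conditioning on $\xi_{t-1}=1$. As $f\ge0$ and $z_t$ is $\F_t$-measurable,
\begin{equation}\label{onestep}
\E[J_tf(u^\top z_t)\mid\F_{t-1}]\ge pq\lambda^2/4.
\end{equation}

\textbf{Step 2 (one direction):} By \eqref{onestep} and the bound
$e^{-s}\le1-s/2$ on $[0,1]$,
\[
\E\bigl[e^{-J_tf(u^\top z_t)/M^2}\mid\F_{t-1}\bigr]
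\le e^{-pq\lambda^2/(8M^2)}.
\]
The term with index $t$ is $\F_{t+1}$-measurable, so we can iterate this
bound over the $\lfloor T/2\rfloor\ge T/3$ odd times and discard the other
terms. This gives $\E e^{-F(u)/M^2}\le e^{-\alpha/M^2}$, where
$\alpha=qN\lambda^2/24$.

\textbf{Step 3 (all directions):} The function $F$ is nonnegative and
nondecreasing along rays from the origin. By Step 2, Lemma~\ref{lem:shift}
therefore applies to
\[
X(\theta)=\bigl(\alpha\,\ind\{\|\theta\|\ge1\}-F(\theta)\bigr)/M^2.
\]
For a unit vector $u$, we have $\|u+\tau g\|\ge1$ whenever $u^\top g\ge0$,
which has probability $1/2$. Moreover, $f(s+s')\le2f(s)+2(s')^2$, so
$\E_gF(u+\tau g)\le2F(u)+8\tau^2S^2N$ on $\Ev$. Lemma~\ref{lem:shift} with
$v=u$ now gives
\[
2F(u)\ge\frac{\alpha}{2}-8\tau^2S^2N-\frac{M^2}{2\tau^2}-M^2\ell.
\]
For $\tau^2=M/(4S\sqrt N)$, the two middle terms add up to $-4MS\sqrt N$. By
\eqref{burn} and \eqref{burn2}, the right side is at least
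$(\frac1{48}-5\varepsilon)qN\lambda^2\ge qN\lambda^2/50$.
\end{proof}

\medskip
It remains to compare the linear and quadratic parts of $\Delta$.

\textit{\textbf{Proof of Theorem \ref{thm:noise}}}:
Here $N=T$. We work on $\Ev$, and for each row we use Lemma~\ref{lem:mart} at
most twice and Lemma~\ref{lem:excite} once. The total failure probability is
at most $(1+3n)e^{-\ell}\le\delta$. Fix a row. We first show that
\begin{equation}\label{score}
\Bigl\|\sum_tH'(\omega_t)z_t\Bigr\|\le36\mu S\sqrt{T\ell}.
\end{equation}
Let $c_t=\E H'(\omega_t)$. Lemma~\ref{lem:mart} with $y_t=H'(\omega_t)-c_t$
bounds $\|\sum_ty_tz_t\|$ by half of this quantity. In the symmetric case
$c_t=0$, and \eqref{score} follows. In the linear case, unrolling
\eqref{model} gives
\[
\sum_tc_tz_t=\sum_{j=-1}^{T-2}G_jw_j,\quad
G_j=\sum_{t=j+1}^{T-1}c_t\bar B(\bar A\bar B)^{t-1-j}.
\]
The matrices $G_j$ are deterministic, with $\|G_j\|\le\mu L/(1-\rho L)$.
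Taking $\F_{-1}$ trivial, the vectors $G_jw_j$ are martingale differences
with
\[
Q\le\frac{\mu^2L^2}{(1-\rho L)^2}(W+n\sigma^2T)\le5\mu^2S^2T.
\]
A second use of Lemma~\ref{lem:mart} proves \eqref{score}.

Now let $J_t=\ind\{|\omega_t|\le\mu/2\}$. For all real $s$,
\begin{equation}\label{scalar1}
H(\omega_t+s)-H(\omega_t)-H'(\omega_t)s
\ge\frac{J_t}{2}\min\Bigl\{s^2,\frac{\mu^2}{4}\Bigr\}.
\end{equation}
Indeed, the left side is convex with minimum $0$ at $s=0$, and it equals
$s^2/2$ when $J_t=1$ and $|s|\le\mu/2$. Let $r$ be the right side of
\eqref{err1}. By \eqref{burn}, $rM\le8000\varepsilon\mu\le\mu/2$. Summing
\eqref{scalar1} with $s=ru^\top z_t$, and using \eqref{score} and
Lemma~\ref{lem:excite}, we get
\begin{align*}
\Delta(ru)&\ge\frac{r^2}{2}F(u)-36r\mu S\sqrt{T\ell}\\
&\ge(40-36)\,r\mu S\sqrt{T\ell}>0
\end{align*}
for every unit vector $u$. Proposition~\ref{prop:sphere} gives \eqref{err1}.
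\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:attack}}\label{sec:proof2}

Under attacks, $H'(\omega_t)$ need not have conditional mean zero. We restore
this property by changing its value on the clean samples. Because these form
a majority, the change costs only a fraction $2p$ of their loss, up to an
additive constant.

\textit{\textbf{Proof of Theorem \ref{thm:attack}}}:
We work on $\Ev$ and use Lemmas~\ref{lem:mart} and~\ref{lem:excite} once for
each row, so the failure probability is at most $(1+2n)e^{-\ell}\le\delta$.
Fix a row and define
\[
J_t=\ind\{\omega_t=0\},\quad
y_t=H'(\omega_t)-J_t\,\frac{\E[H'(\omega_t)\mid\F_t]}{\E[J_t\mid\F_t]}.
\]
Then $\E[y_t\mid\F_t]=0$. The numerator has absolute value at most $p\mu$,
and the denominator is at least $q=1-p>1/2$. Hence $|y_t|\le2p\mu$ when
$J_t=1$, and $|y_t|\le\mu$ always. For all real $s$,
\begin{multline}\label{scalar2}
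H(\omega_t+s)-H(\omega_t)\\
\ge y_ts+(1-2p)J_tH(s)-p\mu^2.
\end{multline}
If $J_t=0$, this follows from convexity. If $J_t=1$, the left side is $H(s)$,
and $y_ts\le2p\mu|s|\le2pH(s)+p\mu^2$.

Let $r$ be the right side of \eqref{err2}, so that $r\ge\mu/M$ by
\eqref{scales}. Since $f(s)\le s^2$ and $f(s)\le M|s|$,
\[
H(rs)\ge\tfrac12\min\{r^2s^2,\mu r|s|\}\ge\frac{r\mu}{2M}f(s).
\]
Sum \eqref{scalar2} with $s=ru^\top z_t$. Lemma~\ref{lem:mart} gives, for
every unit vector $u$,
\[
\Delta(ru)\ge(1-2p)\frac{r\mu}{2M}F(u)-18r\mu S\sqrt{N\ell}-\mu^2N.
\]
Here $F(u)\ge N\lambda^2/200$ by Lemma~\ref{lem:excite}, and
$S\sqrt{N\ell}\le\varepsilon(1-2p)N\lambda^2/M$ by \eqref{T2}. As
$\frac1{400}-18\varepsilon\ge\frac1{800}$, we conclude that
\[
\Delta(ru)\ge\frac{(1-2p)r\mu N\lambda^2}{800M}-\mu^2N=\frac{\mu^2N}{4}>0.
\]
Proposition~\ref{prop:sphere} gives \eqref{err2}.
\hfill$\blacksquare$

\section{Conclusion}\label{sec:conc}

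We have given a self-contained proof of the two guarantees of Kim and Lavaei
for the Huber estimator, with sharper bounds in both regimes. The
probabilistic part of the proof is the same under noise and under attacks.
The regimes differ in the scalar inequality applied to the loss:
\eqref{scalar1} uses its curvature near zero, and \eqref{scalar2} uses its
linear growth on the clean samples.

\end{document}
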